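\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newcommand{\G}{\mathbb{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\qed{\rule{.08in}{.08in}}

\title{\LARGE \bf Minimal Laplacian Energy Topologies via Consecutive Chords}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short direct proof of the theorem of Lu and Liu which characterizes the graphs of minimal Laplacian energy with prescribed numbers of vertices and edges. One identity gives the lower bound and its equality condition, and a run of consecutive chords on a circle gives a graph attaining it. A variant of this graph, defined by a single formula, settles the connected version of the theorem. It also has the vertex connectivity, edge connectivity, and algebraic connectivity guarantees previously obtained from a six-case algorithm.
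\end{abstract}

\section{Introduction}

How quickly a group of agents can reach consensus depends on the graph over which they communicate. Let $\G$ be a simple graph with vertex degrees $d_1,\ldots,d_n$. Its Laplacian matrix $L$ has these degrees on the diagonal, $-1$ in position $ij$ when $(i,j)$ is an edge, and zeros elsewhere. The process $\dot x=-Lx$ converges at a rate given by the second smallest eigenvalue $a(\G)$ of $L$, known as the algebraic connectivity \cite{Fiedler,Olfati}. Since $a(\G)$ is hard to maximize for given numbers of vertices and edges, Lu and Liu \cite{LuLiu} suggested minimizing the following quantity, introduced in \cite{Lazic}, in its place.

\vspace{.05in}

\begin{definition}
The Laplacian energy $E(\G)$ is the sum of the squared eigenvalues of $L$.
\end{definition}

\vspace{.05in}

The main theorem of \cite{LuLiu} determines the minimal energy and shows that the minimizers are exactly the almost regular graphs, that is, those in which any two degrees differ by at most one. The lower bound is a standard estimate for the sum of squared degrees; see \cite{Zagreb} and \cite[Lemma 4.1]{Baird}. The substance of the proof lies in showing that the bound is attained.

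This has been done in several ways. In \cite{LuLiu}, the Erd\H{o}s--Gallai inequalities \cite{EG} are verified through nested cases, and connected minimizers come from a separate six-case algorithm which extends the construction of Harary \cite{Harary}. The simplest earlier proof we know is a folklore descent: while two degrees differ by at least two, find an edge that can be moved from the higher vertex to the lower one, and check that the sum of squared degrees drops. Baird and Tiba \cite[Theorem 4.2, Remark 4.3]{Baird} carry this out for connected graphs, using a shortest path to choose a move that preserves connectedness. The descent is brief, but it does not say which graph it ends with. These proofs leave a natural question:
{\em Can an optimal graph simply be written down, in a form that makes its degrees evident?}

In this paper, we write one down. The observation behind it is that the $r$ pairs
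\[ (1,r+1),\ (2,r+2),\ \ldots,\ (r,2r) \]
use each of the numbers $1,\ldots,2r$ once, so that modulo $n$ they load the vertices evenly. This replaces the descent by a division with remainder. No extremal choice, edge exchange, induction, or realizability criterion is needed. For unrestricted graphs, both this argument and the descent take only a few lines, and the gain is in directness rather than length. For connected graphs, one formula replaces both the connectedness-preserving moves of \cite{Baird} and the six cases of \cite{LuLiu} (cf. Section \ref{sec:energy}). As a supplement, we show that the resulting graph keeps the resilience (cf. Section \ref{sec:resilience}) and the convergence rate bound (cf. Section \ref{sec:fast}) sought in \cite{LuLiu}. Adding chords to a regular lattice is Harary's idea; our contribution is the choice of their length from the remainder.

\section{Minimal Energy Graphs}\label{sec:energy}

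Throughout, $n\ge1$ and $0\le m\le \frac12 n(n-1)$ are integers, and
\[ k=\Big\lfloor \frac{2m}{n}\Big\rfloor,\qquad m=qn+r,\quad 0\le r<n, \]
with $q$ and $r$ integers. We place the vertices $1,\ldots,n$ clockwise on a circle and read their labels modulo $n$. A chord is a pair of distinct vertices, and its length is the shorter distance between them around the circle. For each positive integer $p<\frac n2$, there are $n$ chords of length $p$, and they meet every vertex twice.

The main result is Theorem 1 of \cite{LuLiu}.

\vspace{.05in}

\begin{theorem}\label{th:main}
The least value of $E(\G)$ over simple graphs $\G$ with $n$ vertices and $m$ edges is $(k+1)(4m-nk)$. The minimizers are precisely the graphs having $2m-nk$ vertices of degree $k+1$ and $n(k+1)-2m$ vertices of degree $k$.
\end{theorem}

\vspace{.05in}

The proof uses the following identity, whose first step is the degree formula of \cite{Lazic}.

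\vspace{.05in}

\begin{lemma}\label{lem:identity}
Every simple graph with $n$ vertices and $m$ edges satisfies
\[ E(\G)=(k+1)(4m-nk)+\sum_{i=1}^n (d_i-k)(d_i-k-1). \]
\end{lemma}

\vspace{.05in}

{\bf Proof of Lemma \ref{lem:identity}:}
As $L$ is symmetric, $E(\G)={\rm tr}\,L^2=\sum_{i,j}L_{ij}^2=\sum_i(d_i^2+d_i)$. Now sum
\[ d_i^2+d_i=(k+1)(2d_i-k)+(d_i-k)(d_i-k-1) \]
over $i$, using $\sum_i d_i=2m$.
\hfill$\qed$

\vspace{.05in}

{\bf Proof of Theorem \ref{th:main}:}
A product of two consecutive integers is nonnegative. Hence $E(\G)\ge(k+1)(4m-nk)$, with equality exactly when all degrees are $k$ or $k+1$. Because the degrees sum to $2m$, this condition is equivalent both to the stated distribution and to almost regularity. It remains to exhibit an almost regular graph.

If $2m\ge n(n-2)$, delete a matching with $\frac12n(n-1)-m\le\frac n2$ edges from the complete graph. Otherwise $q+1<\frac n2$. Take the $r$ chords $(1,r+1),\ldots,(r,2r)$, which have a common length, together with all chords of $q$ other lengths from $\{1,\ldots,q+1\}$. (The first $r$ chords are distinct, since chords of length below $\frac n2$ have one starting point each, and for $r=\frac n2$ they are disjoint.) The endpoints of the first $r$ chords are the consecutive labels $1,\ldots,2r$, so they visit all vertices equally often to within one. The other $qn$ chords add $2q$ to every degree.
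\hfill$\qed$

\vspace{.05in}

This completes the proof of the main theorem. Consensus requires a connected graph, and Theorem 2 of \cite{LuLiu} says that this requirement costs no energy.

\vspace{.05in}

\begin{theorem}\label{th:connected}
If $m\ge n-1$, then both assertions of Theorem \ref{th:main} hold within the class of connected simple graphs.
\end{theorem}

\vspace{.05in}

{\bf Proof of Theorem \ref{th:connected}:}
The bound and its equality condition apply to all graphs. Theorem \ref{th:algorithm} below supplies a connected graph attaining the bound.
\hfill$\qed$

\vspace{.05in}

The graph in the proof of Theorem \ref{th:main} may omit a short length, because its $r$ extra chords already use that length. However, any length between $r$ and $n-r$ balances the degrees equally well. We can therefore move the extra chords out of the way, which also removes the exception for dense graphs.

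\vspace{.05in}

\textit{Algorithm 1:} Set
\[ \ell=\max\big\{q+1,\ \min\{r,n-r\}\big\}. \]
Take all chords of length at most $q$, and add the chords $(i,i+\ell)$, $i\in\{1,\ldots,r\}$.

\vspace{.05in}

We call the graph formed by the chords of length at most $q$ the lattice.

\vspace{.05in}

\begin{theorem}\label{th:algorithm}
The output of Algorithm 1 is an almost regular simple graph with $m$ edges. It is connected whenever $m\ge n-1$.
\end{theorem}

\vspace{.05in}

{\bf Proof of Theorem \ref{th:algorithm}:}
We have $2q+\frac{2r}{n}=\frac{2m}{n}\le n-1$. Thus $q<\frac n2$, and the lattice is $2q$-regular with $qn$ edges. If $r>0$, the same inequality gives $q+1\le\frac n2$, strictly if $r>\frac n2$. Therefore
\begin{equation}\label{eq:ell}
q<\ell\le\tfrac n2,\qquad\text{and}\qquad \ell<\tfrac n2\ \text{ if }\ r>\tfrac n2 .
\end{equation}
So the $r$ added chords lie outside the lattice. They are distinct, being either shorter than a diameter or at most $\frac n2$ consecutive diameters.

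Their endpoints form the two arcs $\{1,\ldots,r\}$ and $\{\ell+1,\ldots,\ell+r\}$. Since $\min\{r,n-r\}\le\ell\le\frac n2$, the number $\ell$ lies between $r$ and $n-r$. If $r\le\ell\le n-r$, the arcs are disjoint, and each degree grows by 0 or 1. If $n-r\le\ell\le r$, they cover the circle, and each degree grows by 1 or 2.

Finally, for $m\ge n$ the lattice contains the cycle $(1,\ldots,n,1)$. For $m=n-1$ we have $\ell=1$, and the output is the path $(1,\ldots,n)$.
\hfill$\qed$

\vspace{.05in}

For example, $n=6$ and $m=11$ give $q=1$, $r=5$, and $\ell=2$. The output is a hexagon with the chords $(1,3)$, $(2,4)$, $(3,5)$, $(4,6)$, and $(5,1)$. Its degrees are $4,3,4,4,4,3$, and its energy is $104=(k+1)(4m-nk)$.

\section{Connectivity Resilience}\label{sec:resilience}

The next two sections are not needed for Theorems \ref{th:main} and \ref{th:connected}. They show that Algorithm 1, although its output may differ from the graph built in \cite{LuLiu}, can be used in its place.

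Write $v(\G)$ and $e(\G)$ for the vertex and edge connectivity, with $v(\G)=n-1$ for the complete graph. Whitney's inequalities state that $v(\G)\le e(\G)\le\min_i d_i$ \cite{Whitney}, so neither quantity can exceed $k$. Harary \cite{Harary} showed that $k$ is attainable. The following is the counterpart of Theorem 4 in \cite{LuLiu}.

\vspace{.05in}

\begin{theorem}\label{th:resilience}
For $m\ge n-1\ge1$, the output $\G$ of Algorithm 1 satisfies $v(\G)=e(\G)=k$.
\end{theorem}

\vspace{.05in}

The proof starts with the usual gap argument for Harary graphs \cite[Section 4.1]{West}.

\vspace{.05in}

{\bf Proof of Theorem \ref{th:resilience}:}
If $q=0$, then $\G$ is a path and $k=1$. Let $q\ge1$, and note that $k=2q+\lfloor\frac{2r}{n}\rfloor$. Delete at most $k-1\le2q$ vertices. We must show that the survivors remain connected.

Two survivors that are consecutive around the circle are adjacent if the gap between them has fewer than $q$ deleted vertices. We are thus done unless two gaps have at least $q$ deleted vertices each. In that event, exactly $2q$ vertices were deleted, so $k=2q+1$, $r\ge\frac n2$, and $n-r\le\ell\le r$. The survivors form two connected arcs $\mathcal A$ and $\mathcal B$, separated on each side by $q$ vertices. It suffices to find an edge between these arcs.

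The clockwise distances from $\mathcal A$ to $\mathcal B$ take all values from $q+1$ to $n-q-1$, as do those from $\mathcal B$ to $\mathcal A$. By \eqref{eq:ell}, these values include $\ell$. Hence there are $x,y\in\{1,\ldots,n\}$ with $x,y+\ell\in\mathcal A$ and $y,x+\ell\in\mathcal B$. If $x\le r$ or $y\le r$, the corresponding chord is the required edge. Otherwise, by symmetry, assume $r<x<y$. Then $n-r\le\ell\le r$ gives
\[ x<y<n+1\le x+\ell<y+\ell<n+1+\ell\le n+x, \]
which lists these vertices along one turn of the circle. The arc $\mathcal B$ contains $y$ and $x+\ell$ but not $x$, so it contains $n+1$. The arc $\mathcal A$ contains $y+\ell$ and $n+x$ but not $y$, so it contains $n+1+\ell$. Thus the edge $(1,1+\ell)$ joins the two arcs.
\hfill$\qed$

\section{Consensus Speed}\label{sec:fast}

Because the output of Algorithm 1 contains the whole lattice, it obeys the lower bound in Theorem 5 of \cite{LuLiu}.

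\vspace{.05in}

\begin{theorem}\label{th:fast}
For $m\ge n$, the output $\G$ of Algorithm 1 satisfies
\[ a(\G)\ge\bar k-\frac{\sin(\bar k\pi/n)}{\sin(\pi/n)},\qquad \bar k=2\Big\lfloor\frac k2\Big\rfloor+1=2q+1. \]
Equality holds when $r=0$.
\end{theorem}

\vspace{.05in}

In \cite{LuLiu}, equality is also asserted for the regular outputs of odd degree. That assertion does not hold in general: for $n=6$ and $m=9$, both algorithms return $K_{3,3}$, whose algebraic connectivity is 3, while the bound equals 1.

As in \cite{LuLiu}, we use the circulant spectrum of the lattice. The next lemma identifies its second smallest eigenvalue.

\vspace{.05in}

\begin{lemma}\label{lem:sine}
Let $n\ge2$ and $\theta=\pi/n$. For all $h,j\in\{1,\ldots,n\}$,
\[ |\sin(hj\theta)|\,\sin\theta\le\sin(h\theta)\sin(j\theta). \]
\end{lemma}

\vspace{.05in}

{\bf Proof of Lemma \ref{lem:sine}:}
Both sides vanish if $h=n$ or $j=n$. Neither side changes under $h\mapsto n-h$ or $j\mapsto n-j$, so assume $h,j\le\frac n2$. For $x>0$, let $g(x)=\sin(\min\{x,\frac\pi2\})\ge|\sin x|$, and put $\phi(t)=\log g(\theta e^t)$. With $x=\theta e^t$, the derivative $\phi'(t)$ equals $x\cot x$ for $x\le\frac\pi2$ and 0 afterwards. It is nonincreasing, so $\phi(s+t)+\phi(0)\le\phi(s)+\phi(t)$ for $s,t\ge0$. Take $s=\log h$ and $t=\log j$, and exponentiate.
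\hfill$\qed$

\vspace{.05in}

{\bf Proof of Theorem \ref{th:fast}:}
The algebraic connectivity is the minimum of $\sum (x_i-x_j)^2$, summed over the edges, among unit vectors $x$ whose entries sum to zero \cite{Fiedler}. Adding edges cannot decrease it, so it is enough to show that the lattice satisfies the bound with equality. The Laplacian of the lattice is circulant and is diagonalized by the Fourier vectors. With $\theta=\pi/n$, its eigenvalues are $\lambda_0=0$ and
\[ \lambda_j=2q-2\sum_{p=1}^q\cos(2pj\theta)=\bar k-\frac{\sin(\bar kj\theta)}{\sin(j\theta)} \]
for $j\in\{1,\ldots,n-1\}$. Since $\bar k\le n$, Lemma \ref{lem:sine} with $h=\bar k$ shows that $\lambda_1$ is the smallest of $\lambda_1,\ldots,\lambda_{n-1}$.
\hfill$\qed$

\section{Conclusion}

The characterization of minimal Laplacian energy graphs follows from one identity and one run of consecutive chords. Choosing the chord length by a single formula gives a minimizer for every $n$ and $m$, with maximum connectivity when $m\ge n-1$ and with the spectral bound of \cite{LuLiu} when $m\ge n$. This paper does not address which of the many minimizers has the largest algebraic connectivity, and that is a natural next question.

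\end{document}
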